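\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath, amssymb, amsthm, mathtools}
\usepackage{thmtools, thm-restate}
\usepackage[round]{natbib}
\usepackage{hyperref}

\numberwithin{equation}{section}
\declaretheorem[name=Theorem]{theorem}
\declaretheorem[name=Proposition, sibling=theorem]{proposition}
\declaretheorem[name=Remark, sibling=theorem, style=remark]{remark}

\renewcommand{\P}{\mathbb{P}}
\renewcommand{\O}{\mathcal{O}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclarePairedDelimiter\floor{\lfloor}{\rfloor}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}

\title{Spectral Deconfounding without Perturbed Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

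\begin{document}

\maketitle

\begin{abstract}
Hidden variables that act on both the predictors and the response can ruin a sparse regression. \'{C}evid, B\"{u}hlmann and Meinshausen showed that when such confounding is dense, the Lasso regains its usual $\ell_1$-error rate once the large singular values of the design have been shrunk. Their proof, like much of the later work, projects the confounding onto the predictors and studies the resulting perturbed linear model. We give a short proof that needs no such model. A linear identity shows that the transformation makes the hidden term itself small, and completing one square then gives the rate. Only two standard sub-Gaussian tail bounds are used. We also make explicit a condition on the size of the confounding effect which the original proof uses tacitly, and show by example that it cannot be omitted.
\end{abstract}

\section{Introduction}

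Regression with more predictors than observations usually relies on sparsity of the coefficient vector. In the absence of confounding, the Lasso estimates an $s$-sparse vector in $\R^p$ from $n$ observations with $\ell_1$-error of order $s\sqrt{\log p/n}$ \citep{bickel2009, buhlmann2011}. An unobserved variable that affects the response and many predictors spoils this picture, because all those predictors become associated with the response.

\citet{cevid2020} proposed multiplying the design and the response by a matrix that shrinks the leading singular values of the design, and running the Lasso afterwards. Their main result, Theorem~1 of that paper, says that this restores the unconfounded rate if the confounding is dense, the transformed design has small operator norm, and its compatibility constant is not too small.

Here we give a simpler proof of that theorem. Dense confounding means that the hidden term in the response is close to a linear combination of the predictors with very small coefficients. Any contraction that controls the operator norm of the design must therefore nearly annihilate the hidden term. The complete argument is in Appendix~\ref{app:main} and takes about a page.

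\subsection{Relation to other work and our contribution}

The proof of \citet{cevid2020} starts from the coefficient $b$ of the best linear predictor of the hidden term. It uses joint Gaussianity to make the prediction residual independent of the design, so that the residual can be counted as noise. It then proves an error bound for linear models with coefficient $\beta+b$, in two cases according to the size of the perturbation (their Theorem~2 and Corollary~4). Finally it bounds $b$ through the singular value decomposition of the whitened loading matrix (their Lemma~6).

The same vector $b$ underlies the analyses of \citet{guo2022}, \citet{sun2022}, \citet{scheidegger2023} and \citet{nava2026}, which address inference and nonlinear regression. Several of these allow non-Gaussian designs, in which case the prediction residual becomes a further term to control. \citet{wang2025} obtain the unconfounded rate for a generalization of the Lava estimator of \citet{lava2017}. They replace $b$ by a random ridge solution and work with a modified restricted eigenvalue condition. We know of no earlier proof of the theorem that avoids a regression of the hidden term on the predictors.

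Our tools are not new. Expressing latent factors through the pseudo-inverse of their loading matrix is familiar from factor regression. The closest use we know is in \citet{bing2021}, where the same pseudo-inverse governs the bias in bounds on the prediction risk; see also \citet{bunea2022}. The basic inequality and the union bound for the noise are standard Lasso arguments \citep{buhlmann2011}. We write the compatibility condition as an inequality valid for all vectors, as in \citet{juditsky2011} and in the robust null space property of \citet[Section~4.3]{foucart2013}.

Our contribution is the observation that the pseudo-inverse can replace the projection altogether. The vector $b$, the inverse covariance matrix, the independence argument and the spectral calculation give way to one identity and a triangle inequality. The two-case analysis of the Lasso gives way to one completed square. No result of \citet{cevid2020} is used, and nothing is lost in the conclusion. Unlike the original proof, ours also needs no upper bound on $p$ in terms of $n$.

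\section{The models} \label{sec:model}

We describe the confounding model and then recall the perturbed linear model, which we need only to say what the noise level $\sigma$ in the original theorem is.

\subsection{Confounding model}

We observe $Y\in\R^n$ and $X\in\R^{n\times p}$, where
\begin{equation} \label{eq:model}
Y = X\beta + H\delta + \nu, \qquad X = H\Gamma + E,
\end{equation}
and $H\in\R^{n\times q}$ is hidden. The rows of $(X,H)$ are i.i.d.\ centred Gaussian vectors, and covariances refer to a single row. We normalize $\Cov(H)=I_q$ and take $\Gamma=\Cov(H,X)$, so that $E$ is uncorrelated with $H$. The matrix $\Sigma_E=\Cov(E)$ is invertible, and $\Sigma=\Cov(X)=\Gamma^T\Gamma+\Sigma_E$. The vector $\beta$ has support $S$ of size $s\geq1$.

A random variable $\xi$ is called $\kappa$-sub-Gaussian if $\Ex e^{t\xi}\leq e^{\kappa^2t^2/2}$ for all real $t$. The error $\nu$ is independent of $(X,H)$ and has independent $\sigma_\nu$-sub-Gaussian entries. \citet{cevid2020} identify $\sigma_\nu$ with the standard deviation. If the two differ by a bounded factor, only constants change.

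\subsection{Perturbed linear model}

With $b=\Sigma^{-1}\Gamma^T\delta$, one can write $Y=X(\beta+b)+\epsilon$, where $\epsilon$ is uncorrelated with $X$. The original theorem is stated in terms of the noise level $\sigma>0$ of this model:
\begin{equation} \label{eq:sigma}
\sigma^2 = \sigma_\nu^2 + \min_{u\in\R^p}\left\{\norm{\delta-\Gamma u}_2^2 + u^T\Sigma_E u\right\}.
\end{equation}
We keep this $\sigma$. All we use about the noise is that $\nu$ is independent of $X$ and has independent $\sigma$-sub-Gaussian entries.

We may assume that $\delta$ lies in the range of $\Gamma$. This is automatic when $\Gamma$ has rank $q$. Otherwise, let $\delta_0$ be the component of $\delta$ orthogonal to that range. Then $H\delta_0$ is uncorrelated with $X$, hence independent of it, and we move it into $\nu$. The properties of $\nu$ just listed persist, because $\sigma^2\geq\sigma_\nu^2+\norm{\delta_0}_2^2$ by \eqref{eq:sigma}, and $\norm{\delta}_2$ does not increase.

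\section{Methodology}

\subsection{Spectral transformations}

Let $F\in\R^{n\times n}$ be a function of $X$, and put $\tilde X=FX$ and $\tilde Y=FY$. The estimator is any
\begin{equation} \label{eq:lasso}
\hat\beta\in\argmin_{u\in\R^p}\left\{\frac1n\norm{\tilde Y-\tilde Xu}_2^2+\lambda\norm{u}_1\right\}.
\end{equation}
If $X=U\diag(d_i)V^T$ is a singular value decomposition with $d_1\geq d_2\geq\cdots>0$, a spectral transformation is a matrix $F=U\diag(\tilde d_i/d_i)U^T$. It replaces each $d_i$ by $\tilde d_i$. The main example of \citet{cevid2020} is the Trim transform, which for $p\geq n$ takes $\tilde d_i=\min(d_i,d_{\floor{n/2}})$. Our upper bounds do not require $F$ to have spectral form.

\subsection{Some intuition}

Let $a$ be the shortest solution of $\Gamma a=\delta$. Multiplying the second equation in \eqref{eq:model} by $F$ on the left and by $a$ on the right gives
\begin{equation} \label{eq:identity}
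FH\delta=\tilde Xa-FEa.
\end{equation}
Under dense confounding, $\norm{a}_2$ is at most of order $\norm{\delta}_2/\sqrt p$. The trimmed design stretches $a$ by a factor of order at most $\sqrt p$, and $E$ stretches this fixed vector by a factor of order $\sqrt n\leq\sqrt p$. So the transformation reduces the length of the hidden term from about $\sqrt n\norm{\delta}_2$ to $\O_p(\norm{\delta}_2)$. A term this short is harmless to the Lasso, however it depends on $X$.

\section{Theoretical Results}

We state the main result first, then the finite-sample bound from which it follows, and then discuss the assumptions. The proofs are in the appendix.

\subsection{Notation}

We write $X_j$ for the $j$-th column of $X$. The largest and the smallest non-zero singular values of a matrix are $\lambda_{\max}$ and $\lambda_{\min}$, and $\cond$ is their ratio. The compatibility constant of $\tilde\Sigma=\tilde X^T\tilde X/n$ is
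\[
\phi_{\tilde\Sigma}=\inf_{0<\norm{\alpha}_1\leq5\norm{\alpha_S}_1}\frac{\sqrt s\,\norm{\tilde X\alpha}_2}{\sqrt n\,\norm{\alpha_S}_1},
\]
with the convention $1/0=\infty$. Limits are taken as $n\to\infty$, and all parameters may depend on $n$. As in \citet{cevid2020}, $B=\O_p(C)$ has the strong meaning that $\P(B>cC)\to0$ for some constant $c$. We write $B=\Omega(C)$ for $C=\O(B)$, and similarly for $\Omega_p$.

\subsection{Main result for the confounding model}

\begin{restatable}{theorem}{mainthm} \label{thm:main}
In the model \eqref{eq:model}, let $p\geq n$, $\cond(\Sigma_E)=\O(1)$ and $\max_j\Sigma_{jj}\leq M$ for a constant $M$. Let $\lambda_{\max}(F)\leq1$, and suppose that
\begin{itemize}
\setlength{\itemindent}{0.8cm}
\item[\textbf{(A0)}] $\norm{\delta}_2^2=\O(s\sigma^2\log p)$,
\item[\textbf{(A1)}] $\lambda_{\min}(\Gamma)=\Omega(\sqrt p)$,
\item[\textbf{(A2)}] $\lambda_{\max}(\tilde X)=\O_p(\sqrt p)$,
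\item[\textbf{(A3)}] $\phi_{\tilde\Sigma}^2=\Omega_p(\lambda_{\min}(\Sigma))$.
\end{itemize}
If $\lambda=A\sigma\sqrt{\log p/n}$ with $24\sqrt M\leq A=\O(1)$, then
\[
\norm{\hat\beta-\beta}_1=\O_p\left(\frac{\sigma s}{\lambda_{\min}(\Sigma)}\sqrt{\frac{\log p}{n}}\right).
\]
\end{restatable}

This is Theorem~1 of \citet{cevid2020}, where $p\geq n$ is a standing assumption. We have written out two things that the original statement leaves to its proof. One is that the constant in $\lambda\asymp\sigma\sqrt{\log p/n}$ is large enough; Remark~\ref{rem:constant} shows that our argument covers every constant allowed there. The other is \textbf{(A0)}, which is weaker than the relation $\norm{\delta}_2=\O(\sigma)$ used there; see Section~\ref{sec:validity}. The original also assumes that $\lambda_{\min}(\Sigma)$ is bounded away from zero, which we do not need.

\subsection{\texorpdfstring{$\ell_1$}{l1}-estimation error in finite samples}

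The next bound separates the usual Lasso error from the cost $\rho$ of the confounding.

\begin{restatable}{theorem}{finitethm} \label{thm:finite}
In the model \eqref{eq:model}, let $p\geq2$, $\max_j\Sigma_{jj}\leq M$, $\lambda_{\max}(F)\leq1$ and $\lambda\geq24\sigma\sqrt{M\log p/n}$. With probability at least $1-3/p-2e^{-n/2}$,
\[
\norm{\hat\beta-\beta}_1\leq\frac{10}{\lambda}\left(\frac{\lambda\sqrt s}{\phi_{\tilde\Sigma}}+\rho\right)^2,
\quad\text{where}\quad
\rho=\left(\frac{\lambda_{\max}(\tilde X)}{\sqrt n}+2\sqrt{\lambda_{\max}(\Sigma_E)}\right)\frac{\norm{\delta}_2}{\lambda_{\min}(\Gamma)}.
\]
\end{restatable}

\begin{remark}[Non-Gaussian design]
When $\Gamma$ has rank $q$, Gaussianity enters only through tail bounds for $\norm{X_j}_2$ and $\norm{Ea}_2$. Theorem~\ref{thm:main} therefore holds for any i.i.d.\ rows such that the entries of $X$, and those of $Eu$ for unit vectors $u$, are $\sqrt M$-sub-Gaussian.
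\end{remark}

\subsection{Validity of the assumptions} \label{sec:validity}

Assumptions \textbf{(A1)}--\textbf{(A3)} are unchanged. Checking them for particular loadings and transformations is a separate question, treated in Section~4.4 of \citet{cevid2020}.

Assumption \textbf{(A0)} holds automatically if $\delta$ and $\sigma_\nu>0$ do not vary with $n$. When they do vary, the original proof relies on $\norm{\delta}_2=\O(\sigma)$: the last step of its Lemma~6 replaces $\O(\norm{\delta}_2^2/p)$ by $\O(\sigma^2/p)$, which does not follow from \eqref{eq:sigma}. Later papers state such a condition explicitly, for instance $\norm{\delta}_2^2=\O(\log p)$ in \citet{sun2022} and $\norm{\delta}_2=\O(1)$ in \citet{wang2025}. The following example, which plays no part in the proof of Theorem~\ref{thm:main}, shows that no proof can do without some restriction on $\delta$.

\begin{restatable}{proposition}{counterex} \label{prop:example}
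Let $q=s=1$, $p=n^3$, $\Gamma=(1,\ldots,1)$, $\Sigma_E=I_p$, $\nu\sim N(0,I_n)$ and $\delta=n$, and let $F$ be the Trim transform. Then $\sigma\to1$, $\lambda_{\min}(\Sigma)=\lambda_{\max}(F)=1$, and all assumptions of Theorem~\ref{thm:main} other than \textbf{(A0)} hold. For every $\lambda\asymp\sigma\sqrt{\log p/n}$, however, $\norm{\hat\beta-\beta}_1=\Omega_p(\sqrt n)$.
\end{restatable}

\subsection{Low dimensional case: \texorpdfstring{$n>p$}{n>p}}

The proof of Theorem~\ref{thm:main} uses $p\geq n$ only in the form $n=\O(p)$. If $\lambda_{\min}(\Sigma)$ is bounded away from zero, this already follows from \textbf{(A2)} and \textbf{(A3)}. Indeed, taking $\alpha$ to be the indicator of $S$ gives $\phi_{\tilde\Sigma}^2\leq\lambda_{\max}(\tilde X)^2/n$.

For $n>p\to\infty$, the natural substitute for \textbf{(A2)} is $\lambda_{\max}(\tilde X)=\O_p(\sqrt n)$. Under the remaining assumptions we then have $\rho=\O_p(\norm{\delta}_2/\sqrt p)$. Theorem~\ref{thm:finite} with $\lambda=24\sigma\sqrt{M\log p/n}+\norm{\delta}_2/\sqrt{sp}$ gives
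\[
\norm{\hat\beta-\beta}_1=\O_p\left(\frac{1}{\lambda_{\min}(\Sigma)}\left(\sigma s\sqrt{\frac{\log p}{n}}+\norm{\delta}_2\sqrt{\frac sp}\right)\right).
\]
For $\norm{\delta}_2=\O(\sigma)$ and $\lambda_{\min}(\Sigma)\asymp1$, this is the rate in Section~4.5 of \citet{cevid2020}.

\section{Discussion}

To obtain the error rate of spectral deconfounding, one need not know how the confounding biases the population regression. It is enough that the hidden term is nearly reproduced by the predictors with a short coefficient vector, and dense confounding supplies such a vector directly.

The identity \eqref{eq:identity} involves neither the penalty nor the regression function. The resulting bound on $\norm{FH\delta}_2$ is therefore available for other methods applied to spectrally transformed data, provided that the confounders enter linearly.

\appendix
\section{Proofs}

\subsection{Proof of the main result} \label{app:main}

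We use two standard Chernoff bounds. If $\xi\in\R^n$ has independent $\kappa$-sub-Gaussian entries, $u\in\R^n$ is fixed and $t>0$, then\footnote{The first holds because $u^T\xi$ is $\kappa\norm{u}_2$-sub-Gaussian. For the second, see \citet{hsu2012}, or argue as follows with $\kappa=1$. For $0<\theta<1$ and an independent $g\sim N(0,1)$, we have $\Ex e^{\theta\xi_i^2/2}=\Ex e^{\sqrt\theta g\xi_i}\leq(1-\theta)^{-1/2}$. With $y=1+t/\sqrt n$ and $\theta=1-y^{-2}$, Markov's inequality bounds the probability by $y^ne^{-n(y^2-1)/2}\leq e^{-n(y-1)^2/2}$.}
\begin{equation} \label{eq:tails}
\P\big(|u^T\xi|>\kappa t\norm{u}_2\big)\leq2e^{-t^2/2},
\qquad
\P\big(\norm{\xi}_2>\kappa(\sqrt n+t)\big)\leq e^{-t^2/2}.
\end{equation}

\finitethm*
\begin{proof}
\emph{The hidden term.} The shortest solution of $\Gamma a=\delta$ has $\norm{a}_2\leq\norm{\delta}_2/\lambda_{\min}(\Gamma)$, and $H\delta=Xa-Ea$. The entries of $Ea$ are i.i.d.\ $N(0,a^T\Sigma_Ea)$. By \eqref{eq:tails} with $t=\sqrt n$, outside an event of probability at most $e^{-n/2}$,
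\begin{equation} \label{eq:hidden}
\norm{FH\delta}_2\leq\lambda_{\max}(\tilde X)\norm{a}_2+\norm{Ea}_2\leq\sqrt n\,\rho.
\end{equation}

\emph{The noise.} Put $Z_j=X_j^TF^TF\nu$ and $t=2\sqrt{\log p}$. By \eqref{eq:tails}, applied conditionally on $X$ in the case of $Z_j$, the inequalities
\[
|Z_j|\leq\sigma t\norm{X_j}_2,\qquad\norm{X_j}_2\leq\sqrt M(\sqrt n+t),\qquad\norm{\nu}_2\leq2\sigma\sqrt n
\]
hold for all $j$ outside an event of probability at most $3/p+e^{-n/2}$. Since also $|Z_j|\leq\norm{\nu}_2\norm{X_j}_2$, they imply
\begin{equation} \label{eq:noise}
\norm{Z}_\infty\leq\sigma\min(t,2\sqrt n)\sqrt M(\sqrt n+t)\leq3\sigma t\sqrt{Mn}\leq n\lambda/4.
\end{equation}

\emph{Completing the square.} Put $\Delta=\hat\beta-\beta$ and $r=\norm{\tilde X\Delta}_2/\sqrt n$. We have $\tilde Y-\tilde X\beta=FH\delta+F\nu$. Comparing the objective \eqref{eq:lasso} at $\hat\beta$ and at $\beta$, and then using \eqref{eq:hidden}, \eqref{eq:noise} and $\beta_{S^c}=0$, we get
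\begin{align*}
r^2&\leq\frac2n(FH\delta)^T\tilde X\Delta+\frac2nZ^T\Delta+\lambda\big(\norm{\beta}_1-\norm{\hat\beta}_1\big)\\
&\leq2\rho r+\frac\lambda2\norm{\Delta}_1+\lambda\big(2\norm{\Delta_S}_1-\norm{\Delta}_1\big).
\end{align*}
We may assume $\phi_{\tilde\Sigma}>0$. Then $\norm{\Delta_S}_1\leq\norm{\Delta}_1/5+r\sqrt s/\phi_{\tilde\Sigma}$, because by the definition of $\phi_{\tilde\Sigma}$ one of the two summands is already an upper bound. Substituting this gives
\[
\frac{\lambda}{10}\norm{\Delta}_1\leq2r\left(\frac{\lambda\sqrt s}{\phi_{\tilde\Sigma}}+\rho\right)-r^2\leq\left(\frac{\lambda\sqrt s}{\phi_{\tilde\Sigma}}+\rho\right)^2.\qedhere
\]
\end{proof}

\mainthm*
\begin{proof}
We have $\lambda_{\min}(\Sigma_E)\leq\lambda_{\min}(\Sigma)\leq M$, so $\lambda_{\max}(\Sigma_E)\leq M\cond(\Sigma_E)=\O(1)$. Hence \textbf{(A1)}, \textbf{(A2)} and $p\geq n$ give $\rho=\O_p(\norm{\delta}_2/\sqrt n)$, which is $\O_p(\lambda\sqrt s)$ by \textbf{(A0)}. Theorem~\ref{thm:finite}, \textbf{(A3)} and $\lambda_{\min}(\Sigma)\leq M$ now yield
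\[
\norm{\hat\beta-\beta}_1=\O_p\left(\frac{s\lambda}{\lambda_{\min}(\Sigma)}+s\lambda\right)=\O_p\left(\frac{s\lambda}{\lambda_{\min}(\Sigma)}\right).\qedhere
\]
\end{proof}

\subsection{The penalty constant and assumption (A0)}

\begin{remark}[Penalty constant] \label{rem:constant}
Take $M=\max_j\Sigma_{jj}$. The probability bound in Theorem~2 of \citet{cevid2020} is informative only if $A^2>32M$ and $\log p<n/136$. Our argument covers this whole range. Choose $t^2=2.1\log p$ in the noise step. Then \eqref{eq:noise} becomes
\[
\norm{Z}_\infty\leq\sigma t\sqrt M(\sqrt n+t)\leq1.63\,\sigma\sqrt{Mn\log p}\leq0.29\,n\lambda,
\]
again with probability tending to one. The rest of the proof is the same, with $50$ in place of $10$.
\end{remark}

\counterex*
\begin{proof}
Let $\one\in\R^p$ be the vector of ones. Then $\Sigma=I_p+\one\one^T$, so $\Sigma_{jj}=2$ and $\lambda_{\min}(\Sigma)=1$. Also $\lambda_{\min}(\Gamma)=\sqrt p$, and \eqref{eq:sigma} gives $\sigma^2=1+n^2/(1+p)\to1$.

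\emph{Assumption \textbf{(A2)}.} Put $\Pi=I_p-\one\one^T/p$, $W=E\Pi$ and $x=X\one/p=H+E\one/p$. Then $x$ and $W$ are independent, $X=x\one^T+W$, and $XX^T=pxx^T+WW^T$. The matrix $WW^T$ is Wishart with $p-1$ degrees of freedom and covariance $I_n$, so in the Frobenius norm
\[
\Ex\norm*{\frac{WW^T}{p-1}-I_n}_{\mathrm{Fr}}^2=\frac{n(n+1)}{p-1}\to0.
\]
Write $B\approx C$ if $(1-\eta)C\preceq B\preceq(1+\eta)C$ for some $\eta$ tending to zero in probability. We have shown that $XX^T\approx p(I_n+xx^T)$. Thus $d_2^2/p$ and $d_n^2/p$ tend to one in probability. For $n\geq4$, all $\tilde d_i$ lie in $[d_n,d_2]$ and $\tilde d_n=d_n$. This gives \textbf{(A2)}, $\lambda_{\max}(F)=1$ and
\begin{equation} \label{eq:Fsquare}
F^2\approx p(XX^T)^{-1}\approx(I_n+xx^T)^{-1}.
\end{equation}

\emph{Assumption \textbf{(A3)}.} The last matrix in \eqref{eq:Fsquare} dominates the orthogonal projection $Q$ onto $x^\perp$. Given $x$, the matrix $X^TQX=W^TQW$ is Wishart with $n-1$ degrees of freedom and covariance $\Pi$. By Bernstein's inequality and a union bound over its $n^6$ entries, the largest absolute entry of $X^TQX/n-I_p$ is $o_p(1)$. Since $s=1$, uniformly over $\norm{\alpha}_1\leq5\norm{\alpha_S}_1$ we get
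\[
\frac1n\norm{\tilde X\alpha}_2^2\geq(1-o_p(1))\big(\norm{\alpha}_2^2-o_p(1)\norm{\alpha}_1^2\big)\geq(1-o_p(1))\norm{\alpha_S}_1^2.
\]

\emph{The error.} Put $\Delta=\hat\beta-\beta$. The optimality conditions for \eqref{eq:lasso} give $X_j^TF^2(H\delta+\nu-X\Delta)\leq n\lambda/2$ for every $j$. Average over $j$, and substitute $H=x-E\one/p$ and $\delta=n$. By the Cauchy--Schwarz inequality,
\[
n\norm{Fx}_2^2\leq\frac{n\lambda}{2}+\norm{Fx}_2\left(\frac np\norm{E\one}_2+\norm{\nu}_2+\norm{\Delta}_1\max_j\norm{X_j}_2\right).
\]
By \eqref{eq:Fsquare}, $\norm{Fx}_2^2=(1+o_p(1))\norm{x}_2^2/(1+\norm{x}_2^2)$, which tends to one in probability. By \eqref{eq:tails}, each of $n\norm{E\one}_2/p$, $\norm{\nu}_2$ and $\max_j\norm{X_j}_2$ is $\O_p(\sqrt n)$. Since $\lambda\to0$, it follows that $\norm{\Delta}_1=\Omega_p(\sqrt n)$.
\end{proof}

\end{document}
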